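\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dl}{\underline{D}}

\title{Optimal rates for VA-learning with infrequent advantage updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VA-learning updates each state value far more often than each advantage. Its convergence theorem \citep{tang2023} studies a recursion that updates both equally often, and gives the factor $\gamma$ per sweep that Q-iteration already has. \emph{How much can the extra value updates achieve?} Suppose that the next-state distribution of every action is within $\ell_1$ distance $\eta\le1$ of that of the behavior policy. With $m$ value sweeps per advantage sweep, we show that clipping the bootstrap values improves the factor from $\gamma$ to $1-(1-\gamma)\sum_{j<m}\gamma^j(1-\eta)^j$. No deterministic method with the same back-ups does better, even by a constant. When closeness is measured by the squared Hellinger distance $h^2$, which can be quadratically smaller, a pessimistic variant needs $O(h^2H+\log 2H)$ advantage sweeps per halving of the error, where $H=1/(1-\gamma)$. The term $h^2H$ is unavoidable. We also prove a finite-time bound for clipped VA-learning with sampled transitions, valid at every discount factor.
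\end{abstract}

\section{Introduction}

Q-learning \citep{watkins1992} keeps one estimate per state-action pair, and a transition changes only the estimate of the action that was taken. VA-learning \citep{tang2023} instead stores the two terms of
\[
Q(x,a)=V(x)+A(x,a),
\]
where $V$ averages over the behavior policy $\mu$. Every transition out of $x$ updates $V(x)$, whereas only a fraction $\mu(a|x)$ of them update $A(x,a)$. Tang et al.\ attribute the empirical efficiency of the algorithm to this difference in speed.

Their main theorem does not capture the difference. It concerns the \emph{VA recursion}, which recomputes all of $V$ and all of $A$ at each iteration, and it bounds the errors by $O(\gamma^t)$. Q-iteration has the same bound at the same cost. Simply updating $A$ less often is unsafe, because an outdated advantage can make the recursion diverge.

Our remedy is to limit how far the bootstrap values move while an advantage is out of date. The resulting theorem covers every schedule of advantage updates, and the VA recursion is one such schedule. Write $H=1/(1-\gamma)$. The results are as follows.

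\paragraph{An exact rate.} Let $\eta\le1$ bound the $\ell_1$ distance between the transition distribution of each action and that of $\mu$. With $m$ value sweeps per advantage sweep, the error after $k$ advantage sweeps is at most $\rho_m^k$ times its initial bound, where
\begin{equation}\label{eq:rho}
\rho_m=1-(1-\gamma)\kappa_m,\qquad \kappa_m=\sum_{j=0}^{m-1}\gamma^j(1-\eta)^j .
\end{equation}
Here $\rho_1=\gamma$ is the rate of Tang et al. For $\eta<1$ the factor decreases strictly in $m$, to $\rho_\infty=\gamma\eta/(1-\gamma+\gamma\eta)$ (Section~\ref{sec:conv}). A lower bound matches it for every $m$, including the leading constant (Section~\ref{sec:lower}).

\paragraph{Sampled transitions.} The incremental updates of VA-learning, with one learning rate and no importance weights, inherit the faster decay once their bootstrap values are clipped (Section~\ref{sec:sample}).

\paragraph{A further gain under noisy dynamics.} The squared Hellinger distance $h^2$ is at most the $\ell_1$ distance, and can be of the order of its square. A second recursion needs $O(h^2H+\log 2H)$ advantage sweeps per halving of the error, and still only $O(H)$ value sweeps (Section~\ref{sec:hell}).

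\section{Background}

Consider a Markov decision process (MDP) with finite state space $\X$, finite action space $\A$, mean reward $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. The behavior policy $\mu$ has full support. We write $\mu Q(x)=\sum_a\mu(a|x)Q(x,a)$, and view functions of the state as functions on $\X\times\A$ when needed. Let $P_a(\cdot|x)=P(\cdot|x,a)$ and $P_\mu(\cdot|x)=\sum_a\mu(a|x)P_a(\cdot|x)$.

For $W\in\R^\X$ put $\B W(x,a)=r(x,a)+\gamma P_aW(x)$. Let $MQ(x)=\sum_a\pi(a|x)Q(x,a)$ when evaluating a policy $\pi$, and $MQ(x)=\max_aQ(x,a)$ in control. In both cases $M$ is monotone, nonexpansive in $\norm{\cdot}$, and commutes with adding a function of the state. The Bellman operator $\B M$ has a unique fixed point $Q^\circ$, which is $Q^\pi$ or $Q^\star$. Set
\[
W^\circ=MQ^\circ,\qquad V^\circ=\mu Q^\circ,\qquad A^\circ=Q^\circ-V^\circ .
\]
All our results hold for both evaluation and control.

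The VA recursion of \citet{tang2023} is
\begin{equation}\label{eq:va}
V_{t+1}=\mu\B M(Q_t-\mu A_t),\qquad A_{t+1}=\B M(Q_t-\mu A_t)-V_t,\qquad Q_t=V_t+A_t .
\end{equation}
Their Theorem~1 states that $\norm{V_t-V^\circ}$ and $\norm{A_t-A^\circ}$ are $O(\gamma^t)$. The reason is that $Q_t-\mu A_t$ follows Q-iteration.

A \emph{back-up} is one expectation, either $\mu\B W(x)$ or $\B W(x,a)$. For dense transition tables each is one inner product, once $P_\mu$ has been formed. A \emph{value sweep} computes $\mu\B W$ with $|\X|$ back-ups. An \emph{advantage sweep} computes $\B W$ with $|\X||\A|$ back-ups. Recursion~\eqref{eq:va} uses order $H$ sweeps of each kind to halve its error bound.

\section{Clipped VA-learning}

\subsection{Policy evaluation and control}

A \emph{schedule} is a sequence of sets $S_t\subseteq\X\times\A$ with $S_0=\X\times\A$. The advantages in $S_t$ are refreshed at iteration $t$. Let $s_t(x,a)=\max\{s\le t:(x,a)\in S_s\}$ be the time of the latest refresh. We call $\eta:\X\times\A\to[0,1]$ \emph{admissible} if
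\[
\eta(x,a)\ \ge\ \min\bigl\{1,\ \lVert P_a(\cdot|x)-P_\mu(\cdot|x)\rVert_1\bigr\}\qquad\text{for all }(x,a).
\]
The choice $\eta\equiv1$ is admissible in every MDP. Given $D_0>0$, define the numbers
\begin{equation}\label{eq:D}
D_{t+1}=\gamma\max_{x,a}\Bigl[(1-\eta(x,a))\,D_t+\eta(x,a)\,D_{s_t(x,a)}\Bigr].
\end{equation}
They are nonincreasing (Appendix~\ref{app:upper}). Let $\clip(z;w,c)$ be the point of $[w-c,w+c]$ nearest to $z$, applied entrywise to vectors.

\paragraph{Algorithm 1: clipped VA recursion.} Start from a bootstrap table $W_0\in\R^\X$. For $t=0,1,\dots$ compute
\begin{align*}
V_{t+1}&=\mu\B W_t,\\
A_{t+1}(x,a)&=\begin{cases}
\B W_t(x,a)-V_{t+1}(x)&\text{if }(x,a)\in S_t,\\
A_t(x,a)&\text{if }(x,a)\notin S_t,\ \eta(x,a)<1,\\
A_t(x,a)+V_t(x)-V_{t+1}(x)&\text{if }(x,a)\notin S_t,\ \eta(x,a)=1,
\end{cases}\\
W_{t+1}&=\begin{cases}
MQ_{t+1}&\text{if }S_{t+1}=\X\times\A,\\
\clip(MQ_{t+1};\,W_t,\,D_t-D_{t+1})&\text{otherwise,}
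\end{cases}
\end{align*}
where $Q_{t+1}=V_{t+1}+A_{t+1}$.

\paragraph{Special cases.} Between refreshes, a pair with $\eta<1$ keeps its advantage and follows the shared value. A pair with $\eta=1$ keeps its Q-value, as in asynchronous Q-iteration. If every $S_t$ equals $\X\times\A$, nothing is clipped. Started from $W_0=M(Q_0-\mu A_0)$, the algorithm then produces the values $V_t$ and the centered advantages $A_t-\mu A_t$ of~\eqref{eq:va}.

\subsection{Why clipping can make value sharing faster}

An advantage computed from $W_s$ and used alongside $W_t$ is off by $\gamma(P_\mu-P_a)(W_t-W_s)$. This error is at most $\gamma\eta$ times the distance that $W$ has traveled. Without clipping, that distance can be as large as the error of $W_s$ while the error hardly shrinks. With clipping, it is at most the guaranteed progress $D_s-D_t$.

\paragraph{Can the clipping be dropped?} Take two states and zero rewards. One action stays put, and the other switches state with probability $\eta/2$. The target policy always takes the second action, and $\mu$ takes it with probability $p$. Refresh all advantages every $m$ iterations and do not clip. Over one period, $W=(1,-1)$ is multiplied by
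\[
1-(1-\gamma+\gamma\eta)\sum_{j<m}\gamma^j(1-p\eta)^j .
\]
This tends to $-\gamma\eta H$ as $m\to\infty$ and $p\to0$. So the unclipped recursion can diverge whenever $\gamma\eta H>1$.

\subsection{Convergence of the clipped VA recursion}\label{sec:conv}

\begin{theorem}[\textbf{Convergence under every schedule}]\label{thm:upper}
Let $\eta$ be admissible and $\norm{W_0-W^\circ}\le D_0$. For every schedule and every $t\ge0$, Algorithm~1 satisfies
\[
\norm{Q_{t+1}-Q^\circ}\le D_{t+1},\qquad \norm{V_{t+1}-V^\circ}\le\gamma D_t .
\]
Moreover, $|A_{t+1}(x,a)-A^\circ(x,a)|$ is at most $\gamma\eta(x,a)D_{s_t(x,a)}$ if $\eta(x,a)<1$, and at most $2\gamma D_{s_t(x,a)}$ otherwise.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose $\norm{W_t-W^\circ}\le D_t$. An exact back-up has error $\gamma D_t$, and an advantage from time $s$ adds at most $\gamma\eta(D_s-D_t)$. The sum is at most $D_{t+1}$. A move of length $D_t-D_{t+1}$ is then just enough to bring $W$ within $D_{t+1}$ of $W^\circ$. Appendix~\ref{app:upper} has the full proof.
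\end{proof}

With a full refresh at every iteration, the algorithm uses neither $D_0$ nor $\eta$. We may then take $D_0=\norm{W_0-W^\circ}$, and $D_t=\gamma^tD_0$ recovers the rate of \citet{tang2023} in every MDP. Other schedules give more.

\begin{corollary}[\textbf{Explicit rates}]\label{cor:rates}
Assume the hypotheses of Theorem~\ref{thm:upper} in (a)--(c).
\begin{enumerate}
\item[(a)] If $\eta$ is constant and all advantages are refreshed exactly at the multiples of $m$, then $\norm{Q_{km}-Q^\circ}\le\rho_m^kD_0$ for $k\ge1$.
\item[(b)] If $t-s_t(x,a)\le d(x,a)$ for all $t$, then $D_t\le(1-\lambda)^tD_0$, where
\[
1/\lambda=H+2\max_{x,a}\,(1+\eta(x,a)H)\,d(x,a).
\]
\item[(c)] For $\varepsilon\le D_0/2$, some schedule reaches $\norm{Q_t-Q^\circ}\le\varepsilon$ with a total number of back-ups
\[
O\Bigl(\Bigl(|\X||\A|+H|\X|+H\sum_{x,a}\eta(x,a)\Bigr)\log\frac{D_0}{\varepsilon}\Bigr).
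\]
\item[(d)] Run the schedule of (a) with $m\ge2$, any constant $\eta<1$ and any $D_0>0$, valid or not. In every MDP and for all $k\ge1$,
\[
\norm{Q_{km}-Q^\circ}\le\gamma^k\Bigl(\norm{W_0-W^\circ}+\frac{\kappa_m}{\kappa_m-1}D_0\Bigr).
\]
\end{enumerate}
\end{corollary}

For example, refresh one action per state in rotation, which mimics the update pattern of VA-learning. By (b), the error bound halves in $O(H+(1+\eta H)|\A|)$ iterations. The guarantee for Q-iteration with the same rotation is of order $H|\A|$. Part (c) replaces the count $H|\X||\A|$ of~\eqref{eq:va}, and depends on the average of $\eta$ rather than its maximum. Part (d) says that a wrong guess of $\eta$ still leaves the factor $\gamma$ per advantage sweep.

\subsection{Optimality of the rate}\label{sec:lower}

Fix an action set with $|\A|\ge2$, a state-independent $\mu$, a constant $\eta\in[0,1]$, and a schedule $S_t=\X\times\A_t$ for $0\le t<N$, with $\A_0=\A$. A \emph{method} knows everything except $r$ and $P$. At step $t$ it chooses any $f_t\in\R^\X$ based on the past. It receives $\mu\B f_t$ and the entries of $\B f_t$ on $S_t$. Its memory and computation are unrestricted.

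Let $s(t)$ be the second smallest of the refresh times $s_t(a)$, $a\in\A$, counted with multiplicity. Define
\[
\Dl_0=D_0,\qquad \Dl_{t+1}=\gamma\bigl[(1-\eta)\Dl_t+\eta\Dl_{s(t)}\bigr].
\]
If the oldest refresh time is always shared by two actions, then $\Dl_t=D_t$. This holds whenever each $\A_t$ is either $\A$ or empty.

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
For each $\zeta\in(0,1)$ there are a finite state space and a target policy with the following property. For every deterministic method there is an MDP with $\norm{W^\circ}\le D_0$ and $\max_{x,a}\lVert P_a(\cdot|x)-P_\mu(\cdot|x)\rVert_1\le\eta$ on which its output after $N$ steps satisfies
\[
\norm{\widehat Q-Q^\circ}\ge(1-\zeta)\Dl_N .
\]
The same holds for estimating $V^\circ$ with $\gamma\Dl_{N-1}$ in place of $\Dl_N$, and for estimating $A^\circ$ with $\gamma\eta\Dl_{s(N-1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\eta<1$ and schedules made of whole sweeps, all three bounds of Theorem~\ref{thm:upper} are therefore exactly minimax. The theorem also shows what value sharing cannot do. At $\eta=1$ the factor $\gamma$ per advantage sweep cannot be improved. Even at $\eta=0$, neither can the factor $\gamma$ per value sweep.

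\subsection{Clipped VA-learning with sampled transitions}\label{sec:sample}

At step $t$, a state $x_t$ is chosen based on the past and $a_t\sim\mu(\cdot|x_t)$. The MDP returns a reward $r_t\in[0,1]$ and a next state $x_t'$. A single trajectory is the case $x_{t+1}=x_t'$. Start from zero tables. With $\alpha\in(0,1]$ and $y_t=r_t+\gamma W_t(x_t')$, update
\begin{align*}
V_{t+1}(x_t)&=(1-\alpha)V_t(x_t)+\alpha y_t,\\
A_{t+1}(x_t,a_t)&=(1-\alpha)A_t(x_t,a_t)+\alpha\bigl(y_t-V_t(x_t)\bigr),\\
W_{t+1}&=\clip\bigl(\Pi M\widetilde Q_t;\,W_t,\,D_t-D_{t+1}\bigr).
\end{align*}
Other entries of $V$ and $A$ are unchanged. Here $\widetilde Q_t=V_t+A_t-\mu A_t$, the map $\Pi$ projects onto $[0,H]$, and now $D_t=40H^2e^{-\lambda t}$. Replacing $W_t$ by $M\widetilde Q_t$ in $y_t$ gives the tabular algorithm of \citet{tang2023}.

Call the first $T$ steps \emph{covering} if any $\tau_V$ consecutive steps among them visit every state, and any $\tau_A$ consecutive steps visit every pair.

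\begin{theorem}[\textbf{Finite-time bound}]\label{thm:sample}
Let $\bar\eta=\max_{x,a}\lVert P_a(\cdot|x)-P_\mu(\cdot|x)\rVert_1\le2$ and $L=\log(4|\X||\A|T/\delta)$, and choose
\[
0<\lambda\le\frac{\alpha}{60\,\bigl(H\tau_V+(1+\bar\eta H)\tau_A\bigr)} .
\]
With probability at least $1-\delta$, if the first $T$ steps are covering, then for all $t\le T$,
\[
\max\Bigl\{\norm{\widetilde Q_t-Q^\circ},\ \norm{V_t-V^\circ},\ \tfrac12\norm{A_t-A^\circ}\Bigr\}\le40H^2e^{-\lambda t}+4H^2\sqrt{\alpha L}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sample}. For i.i.d.\ states with probabilities at least $d_{\min}$, a union bound allows $\tau_V=\lceil L/d_{\min}\rceil$ and $\tau_A=\lceil L/(d_{\min}\mu_{\min})\rceil$ with probability $1-\delta$, where $\mu_{\min}=\min\mu(a|x)$. The constant-step bound for Q-learning of \citet{li2020} has a noise term of the same order and a decay exponent of order $\alpha/(H\tau_A)$, up to logarithms. Our exponent can be larger by a factor of order $\min\{\tau_A/\tau_V,\,H,\,1/\bar\eta\}$.

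\section{Pessimistic VA recursion}\label{sec:hell}

We now assume a known bound $h^2\le2$ with
\[
\sum_y\Bigl(\sqrt{P_a(y|x)}-\sqrt{P_\mu(y|x)}\Bigr)^2\le h^2\qquad\text{for all }(x,a).
\]
The error of an outdated advantage is then controlled by the \emph{variance} of the change in $W$. To use this, the value sweeps compute a lower bound that holds for all actions at once. With $\theta=1/144$ and $g\in[0,1]^\X$, let
\[
\mathcal Lg=-\frac1\theta\log P_\mu e^{-\theta g}-\frac{5h^2}{\theta}.
\]
This takes one value sweep, because $\gamma P_\mu f=\mu\B f-\mu\B0$ and $\mu\B0$ is computed only once.

\paragraph{Algorithm 2: pessimistic VA recursion.} Let $K=\lceil13000h^2H+14\log(6H)\rceil$ and $m=\lceil32H/K\rceil$. Start from $W=W_0-D_0$ and $D=2D_0$. A \emph{phase} sets $c=D/K$, performs the following three steps $K$ times, and then replaces $D$ by $3D/4$.
\begin{enumerate}
\item With one advantage sweep, compute $V=\mu\B W$ and $A=\B W-V$.
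\item Let $G(g)$ be the entrywise projection of $(V+MA-W)/c+\gamma\mathcal Lg$ onto $[0,1]$. From $g^{(0)}=0$, compute $g^{(j)}=\frac{j}{j+2}G(g^{(j-1)})$ for $j=1,\dots,m$.
\item Replace $W$ by $W+c\,G(g^{(m)})$.
\end{enumerate}
Run phases until $D\le\varepsilon$. Output $V=\mu\B W$ and $A=\B W-V$.

\subsection{Convergence of the pessimistic recursion}

\begin{theorem}[\textbf{Hellinger rate}]\label{thm:hell}
Let $\norm{W_0-W^\circ}\le D_0$ and $\varepsilon\le D_0/2$. The outputs $V$, $A$ and $V+A$ of Algorithm~2 are within $\varepsilon$ of $V^\circ$, $A^\circ$ and $Q^\circ$ in $\norm{\cdot}$. It uses
\[
O\Bigl((h^2H+\log2H)\log\frac{D_0}\varepsilon\Bigr)\ \text{advantage sweeps}\quad\text{and}\quad O\Bigl(H\log\frac{D_0}\varepsilon\Bigr)\ \text{value sweeps}.
\]
Conversely, let $0<h^2\le1$. A deterministic method with a prescribed order of sweeps that estimates $Q^\circ$ within $\varepsilon$ on all such MDPs needs at least $\gamma h^2H\log(D_0/\varepsilon)-1$ advantage sweeps.
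\end{theorem}

\begin{proof}[Proof sketch]
The table $W$ increases and stays below $W^\circ$. In each round, a state either rises by the full amount $c$, or ends with a Bellman residual controlled by the variance of the increment. We sum an exponential of the error over the rounds of a phase, and examine the state where this sum is largest. Convexity of the exponential offsets the variance terms there, which bounds the sum by $6H$. Appendix~\ref{app:hell} has the full proof.
\end{proof}

\subsection{Why the Hellinger rate can be better}

Consider a controlled random walk on a cycle, as arises when a diffusion is discretized with time step $\Delta\le1/4$. Action $a$ moves right with probability $(1+b(x,a)\sqrt\Delta)/2$ and left otherwise, where $|b|\le1$, and $\gamma=1-\Delta$. Then $\eta=O(\sqrt\Delta)$ and $h^2=O(\Delta)$. Per halving of the error bound, recursion~\eqref{eq:va} uses order $\Delta^{-1}$ advantage sweeps. Algorithm~1 uses $O(\Delta^{-1/2})$, and Algorithm~2 uses $O(\log(1/\Delta))$.

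\section{Discussion of prior work}

\paragraph{Value sharing.} The recursion~\eqref{eq:va}, its fixed point and the sampled updates are due to \citet{tang2023}, and are related to the dueling architecture of \citet{wang2016}. \citet{daley2025} formulate tabular dueling updates, and \citet{lee2026} gives a spectral and finite-time analysis of them. The closest sampled guarantee is for V-SHARE \citep{saha2026}. Its single-timescale analysis removes $\mu_{\min}$ from the contraction rate by using importance weights and a large advantage gain, and its noise term grows as $\mu_{\min}$ shrinks. The noise term in Theorem~\ref{thm:sample} does not involve $\mu_{\min}$, and its speed-up comes from the shared value.

\paragraph{Operator splitting.} The closest work on exact back-ups is operator splitting value iteration \citep{rakhsha2022}, which alternates a back-up in the true model with a solve in an approximate one. Algorithm~1 with $m=\infty$ and no clipping is that method with $P_\mu$ as the approximate model. Its sup-norm factor $\gamma\eta/(1-\gamma)$ improves on $\gamma$ only when $\eta<1-\gamma$. Our $\rho_\infty$ is smaller for every $\eta>0$, and improves on $\gamma$ for every $\eta<1$. Factors of the form $\rho_\infty$ are classical for regular splittings \citep{puterman1994}, where the part that is solved exactly lies below the true kernel entrywise. We need no such domination. Deflation \citep{lee2024} obtains a different acceleration, from the spectrum of the kernel.

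\paragraph{Borrowed techniques.} Clipping the steps of value iteration, and Lemma~\ref{lem:clip} below, come from \citet{jin2024}, who use them to reduce sampling variance. We use them to control outdated advantages, with the radii~\eqref{eq:D}. Monotone underestimates follow \citet{sidford2018}. The inner loop of Algorithm~2 is the iteration of \citet{halpern1967}, with a residual bound in the style of \citet{sabach2017}. The Hellinger inequalities in Lemma~\ref{lem:L} are standard. Our lower bound uses a resisting oracle \citep{nemirovski1983}. Lower bounds for value iteration with a single kind of back-up appear in \citet{goyal2023} and \citet{leeryu2023}.

\paragraph{Sample complexity.} Variance-reduced methods attain the minimax number of samples \citep{wainwright2019,jin2024}. Theorem~\ref{thm:sample} does not improve on them. Our optimality claims concern numbers of back-ups.

\section{Conclusion}

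Frequent value updates can improve the rate of the VA recursion, provided that the bootstrap values are not allowed to move too far. The best factor is exactly $\rho_m$ under an $\ell_1$ bound. Under a Hellinger bound with $h^2H\ge\log2H$, the best number of advantage sweeps per halving is of order $h^2H$. We have not optimized the constants in Theorems~\ref{thm:sample} and~\ref{thm:hell}, and we report no experiments. It remains open whether the term $\log2H$ is necessary, and whether the Hellinger rate carries over to incremental updates.

\newpage
\appendix
\section*{\centering APPENDICES}

\section{Convergence of the clipped VA recursion}\label{app:upper}

\begin{lemma}[\citealp{jin2024}]\label{lem:clip}
For real $z,w,w^\circ$ and $c\ge0$, we have $|\clip(z;w,c)-w^\circ|\le\max\{|z-w^\circ|,\ |w-w^\circ|-c\}$.
\end{lemma}
\begin{proof}
This is clear if $|z-w|\le c$. If $z>w+c$, the clipped value is $w+c$. Then $w+c-w^\circ\le|z-w^\circ|$ and $w^\circ-w-c\le|w-w^\circ|-c$. The case $z<w-c$ is symmetric.
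\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check that $(D_t)$ is nonincreasing. We have $D_1=\gamma D_0$. Suppose $D_0\ge\dots\ge D_t$ with $t\ge1$. Since $s_t\ge s_{t-1}$ and $\eta\in[0,1]$, each bracket in~\eqref{eq:D} is at most its value at the previous iteration. Hence $D_{t+1}\le D_t$.

Assume inductively that $\norm{W_j-W^\circ}\le D_j$ for $j\le t$. Since $Q^\circ=\B W^\circ$, we have $V_{t+1}-V^\circ=\gamma P_\mu(W_t-W^\circ)$, which gives the bound on $V$.

Fix $(x,a)$ and write $s=s_t(x,a)$ and $\eta=\eta(x,a)$. None of $S_{s+1},\dots,S_t$ contains $(x,a)$, so $W_{s+1},\dots,W_t$ were all clipped. Therefore
\[
\norm{W_t-W_s}\le D_s-D_t .
\]
If $\eta<1$, then $A_{t+1}(x,a)=\B W_s(x,a)-\mu\B W_s(x)$. Thus
\begin{align*}
A_{t+1}(x,a)-A^\circ(x,a)&=\gamma(P_a-P_\mu)(W_s-W^\circ)(x),\\
Q_{t+1}(x,a)-Q^\circ(x,a)&=\gamma P_a(W_t-W^\circ)(x)+\gamma(P_\mu-P_a)(W_t-W_s)(x).
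\end{align*}
By admissibility these are bounded in absolute value by $\gamma\eta D_s$ and by $\gamma D_t+\gamma\eta(D_s-D_t)\le D_{t+1}$.

If $\eta=1$, then $Q_{t+1}(x,a)=\B W_s(x,a)$, whose error is at most $\gamma D_s\le D_{t+1}$. The error of $A_{t+1}=Q_{t+1}-V_{t+1}$ is then at most $\gamma D_s+\gamma D_t\le2\gamma D_s$.

It follows that $\norm{MQ_{t+1}-W^\circ}\le D_{t+1}$. Lemma~\ref{lem:clip} with $c=D_t-D_{t+1}$ shows that clipping preserves this bound, which completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Put $p_j=1-D_{km+j}/D_{km}$. Then $p_0=0$, and~\eqref{eq:D} reads $p_{j+1}=1-\gamma+\gamma(1-\eta)p_j$ for $j<m$. So $p_m=(1-\gamma)\kappa_m$ and $D_{km}=\rho_m^kD_0$.

(b) For each pair, $\lambda d\le1/2$ and $\lambda(1+2\eta d)\le1-\gamma$. Hence $(1-\lambda)^{-d}\le(1-\lambda d)^{-1}\le1+2\lambda d$, and
\[
\gamma\bigl[1-\eta+\eta(1-\lambda)^{-d}\bigr]\le\gamma+2\eta\lambda d\le1-\lambda .
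\]
Induction in~\eqref{eq:D} gives the claim.

(c) Refresh $(x,a)$ every $d(x,a)+1$ iterations, where $d=\lfloor H/(1+\eta H)\rfloor$. By (b), $N=\lceil3H\log(D_0/\varepsilon)\rceil$ iterations suffice. They use $N|\X|$ value back-ups and at most $1+N(1/H+\eta(x,a))$ back-ups of each pair.

(d) Let $s=km$ and $\rho=\rho_m<\gamma$. In any MDP,
\[
Q_{s+m}=\B W_s+\gamma P_\mu(W_{s+m-1}-W_s),\qquad \norm{W_{s+m-1}-W_s}\le D_s-D_{s+m}=(1-\rho)\rho^kD_0 .
\]
Also $W_{s+m}=MQ_{s+m}$. Iterating the resulting inequality gives
\[
\norm{Q_{km}-Q^\circ}\le\gamma^k\norm{W_0-W^\circ}+\gamma^k(1-\rho)D_0\sum_{i<k}(\rho/\gamma)^i .
\]
Finally, $(1-\rho)/(1-\rho/\gamma)=\gamma\kappa_m/(\kappa_m-1)$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The MDPs.} Let $\X=\{0,\dots,N\}\times\{1,\dots,n\}$, and call the first coordinate the layer. Write $f^i$ for the restriction of $f$ to layer $i$, and $\ip fg=\frac1n\sum_qf(q)g(q)$. An MDP is specified by vectors $\psi_0,\dots,\psi_{N-1}\in[-1,1]^n$ with zero sum, and a constant vector $\psi_N\equiv\pm1$.

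For $0\le i<N$, choose distinct actions $a_i,b_i$ that are not refreshed at any time in $(s(i),i]$. They exist by the definition of $s(i)$. Order them so that $\mu(a_i)\le\mu(b_i)$. Put $\omega_i(a_i)=1$, $\omega_i(b_i)=-\mu(a_i)/\mu(b_i)$, and $\omega_i=0$ on other actions. Then $|\omega_i|\le1$ and $\sum_a\mu(a)\omega_i(a)=0$.

Each state $(0,p)$ is absorbing, with reward $(1-\gamma)D_0\psi_0(p)$. From $(i+1,p)$, action $a$ leads
\begin{align*}
&\text{to }(i,q)&&\text{with probability }\tfrac{1-\eta}{n}\bigl(1+\psi_{i+1}(p)\psi_i(q)\bigr),\\
&\text{to }(s(i),q)&&\text{with probability }\tfrac{\eta}{n}\bigl(1+\omega_i(a)\psi_{i+1}(p)\psi_{s(i)}(q)\bigr).
\end{align*}
The two probabilities are added if $s(i)=i$. The reward is $0$ for $a_i$ and $-2D_0$ for other actions. These are valid distributions, and each is within $\ell_1$ distance $\eta$ of $P_\mu$.

Let $\pi$ take $a_i$ in layer $i+1$. Its value at $(i,p)$ is $d_i\psi_i(p)$, where
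\[
d_0=D_0,\qquad d_{i+1}=\gamma\bigl[(1-\eta)\,d_i\ip{\psi_i}{\psi_i}+\eta\,d_{s(i)}\ip{\psi_{s(i)}}{\psi_{s(i)}}\bigr].
\]
This value lies in $[-D_0,D_0]$. Outside layer $0$, every other action has Q-value at most $-2D_0+\gamma D_0<-D_0$. So $\pi$ is optimal, and evaluation and control have the same $Q^\circ$.

\textbf{The answers.} The back-up $\B f$ at state $(i+1,p)$ and action $a$ depends on the vectors $\psi$ only through
\begin{equation}\label{eq:hidden}
\gamma\,\psi_{i+1}(p)\Bigl[(1-\eta)\ip{\psi_i}{f^i}+\eta\,\omega_i(a)\ip{\psi_{s(i)}}{f^{s(i)}}\Bigr].
\end{equation}
After the method announces $f_t$, choose $\psi_t$ to be a vertex of
\[
\bigl\{\psi\in[-1,1]^n:\ \ip\psi1=0\text{ and }\ip\psi{f_j^t}=0\text{ for }0\le j\le t\bigr\}.
\]
This polytope contains $0$ and has at most $N+1$ equality constraints. A vertex therefore has at least $n-N-1$ coordinates equal to $\pm1$. So $\ip{\psi_t}{\psi_t}\ge\beta:=1-(N+1)/n$.

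Answer $f_t$ exactly in layers $0,\dots,t$, which involves only $\psi_0,\dots,\psi_t$. In each layer $i+1$ with $i\ge t$, answer as if~\eqref{eq:hidden} were zero. We check that this is correct for the final MDP.
\begin{itemize}
\item The first term vanishes, because $\psi_i$ is orthogonal to $f_t^i$.
\item The second term has zero average under $\mu$, so it does not affect $\mu\B f_t$.
\item Let $a\in\A_t$. If $s(i)\ge t$, the second term vanishes by orthogonality. If $s(i)<t\le i$, then $a\notin\{a_i,b_i\}$ and $\omega_i(a)=0$.
\end{itemize}

\textbf{The error.} No answer depends on the sign of $\psi_N$, so the output is the same for both signs. By induction, $d_i\ge\beta^i\Dl_i$. At state $(N,p)$ and action $a_{N-1}$, the Q-value is $\pm d_N$. The advantage there is a fixed number plus or minus $\gamma\eta\,d_s\ip{\psi_s}{\psi_s}$, where $s=s(N-1)$. For each of these quantities, one of the two signs forces an error of at least $\beta^N\Dl_N$ or $\beta^N\gamma\eta\Dl_s$, respectively.

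For $V^\circ$, replace $\eta$ by $0$ in the transitions out of layer $N$. Then $V^\circ(N,p)$ is a fixed number plus or minus $\gamma d_{N-1}\ip{\psi_{N-1}}{\psi_{N-1}}\ge\beta^N\gamma\Dl_{N-1}$. Taking $n$ large enough that $\beta^N\ge1-\zeta$ finishes the proof.
\end{proof}

\section{Convergence with sampled transitions}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The entries of $W_t$ and the targets $y_t$ lie in $[0,H]$. Put $\bar V_t=\mu\B W_t$ and $\bar A_t=\B W_t-\bar V_t$. Both are bounded by $H$ in absolute value. For $s\le t$, clipping gives
\begin{equation}\label{eq:drift}
\norm{\bar V_s-\bar V_t}\le D_s-D_t,\qquad\norm{\bar A_s-\bar A_t}\le\bar\eta(D_s-D_t).
\end{equation}
Fix a state or a pair, and let $\tau$ be $\tau_V$ or $\tau_A$ accordingly. Let $t_1<\dots<t_k$ be its visit times before $t$. The corresponding table entry at time $t$ is the sum of its past targets with weights $w_i=\alpha(1-\alpha)^{k-i}$, and $\sum_iw_i=1-(1-\alpha)^k$.

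\textbf{Noise.} Along the visits to $x$, the variables $y_{t_i}-\bar V_{t_i}(x)$ are martingale differences. So are $y_{t_i}-\B W_{t_i}(x,a)$ along the visits to $(x,a)$. We set them to zero for visits that never occur. Each lies in a conditionally fixed interval of length $H$, and $\sum_iw_i^2\le\alpha$. Apply the Azuma--Hoeffding inequality for each state, each pair and each $k\le T$. With probability at least $1-\delta$, all these weighted sums are at most $\xi:=H\sqrt{\alpha L/2}$ in absolute value. We work on this event and assume covering.

\textbf{Lag.} Covering gives $t-t_i\le(k-i+1)\tau$ and $t\le(k+1)\tau$. Let $z=e^{\lambda\tau}$. Since $\lambda\tau\le\alpha/4$, we have $z-1\le\frac43\lambda\tau\le\alpha/3$. Hence
\begin{align}
\sum_iw_i(D_{t_i}-D_t)&\le D_t\sum_{j\ge0}\alpha(1-\alpha)^j(z^{j+1}-1)=\frac{z-1}{\alpha z-(z-1)}D_t\le\frac{2\lambda\tau}{\alpha}D_t,\label{eq:lag}\\
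H(1-\alpha)^k&\le He^{-\lambda\tau k}\le\tfrac43He^{-\lambda t}=\frac{D_t}{30H}.\label{eq:init}
\end{align}

\textbf{Tracking.} The choice of $\lambda$ gives $2\lambda\tau_V/\alpha\le1/(30H)$. By \eqref{eq:drift}--\eqref{eq:init},
\[
\norm{V_t-\bar V_t}\le\frac{D_t}{15H}+\xi .
\]
The target of $A(x,a)$ at time $t_i$ equals $\bar A_{t_i}(x,a)+(\bar V_{t_i}-V_{t_i})(x)$ plus the noise term above. We have $2\bar\eta\lambda\tau_A/\alpha\le1/(30H)$. Also $2\lambda\tau_A/\alpha\le1/30$, so $\sum_iw_iD_{t_i}\le\frac{31}{30}D_t$. Therefore
\[
\norm{A_t-\bar A_t}\le\frac{D_t}{30H}+\frac{D_t}{30H}+\frac{31}{30}\cdot\frac{D_t}{15H}+2\xi\le\frac{D_t}{7H}+2\xi .
\]
Since $\mu\bar A_t=0$, these two bounds give $\norm{\widetilde Q_t-\B W_t}\le D_t/(2H)+5\xi$.

\textbf{Induction.} Let $F=5H\xi\le4H^2\sqrt{\alpha L}$. Suppose $\norm{W_t-W^\circ}\le D_t+F$, which holds at $t=0$. Because $e^{-\lambda}\ge1-1/(2H)$,
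\[
\norm{\widetilde Q_t-Q^\circ}\le\gamma(D_t+F)+\frac{D_t}{2H}+5\xi=\Bigl(1-\frac1{2H}\Bigr)D_t+F\le D_{t+1}+F .
\]
The map $\Pi M$ is nonexpansive and sends $Q^\circ$ to $W^\circ$. Lemma~\ref{lem:clip} then gives $\norm{W_{t+1}-W^\circ}\le D_{t+1}+F$.

Finally, $\norm{\bar V_t-V^\circ}\le\gamma(D_t+F)$ and $\norm{\bar A_t-A^\circ}\le2\gamma(D_t+F)$. Adding the tracking bounds gives the claims for $V_t$ and $A_t$.
\end{proof}

\section{Convergence of the pessimistic VA recursion}\label{app:hell}

\subsection{Two lemmas}

\begin{lemma}\label{lem:L}
The map $\mathcal L$ is nonexpansive in $\norm\cdot$. If $p$ is a distribution within squared Hellinger distance $h^2$ of $q=P_\mu(\cdot|x)$, then for all $g\in[0,1]^\X$,
\[
0\le\E_pg-\mathcal Lg(x)\le3\theta\Var_p(g)+11h^2/\theta .
\]
\end{lemma}
\begin{proof}
The formula for $\mathcal L$ is monotone and commutes with adding constants, so it is nonexpansive.

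Let $\sigma^2=\Var_q(g)\le1/4$. For $|w|\le1$ we have $w^2/3\le e^w-1-w\le w^2$. For $0\le z\le1/12$ we have $\log(1+z)\ge3z/4$. Applying these with $w=-\theta(g-\E_qg)$ gives
\begin{equation}\label{eq:ent}
\theta\sigma^2/4\le\E_qg+\theta^{-1}\log\E_qe^{-\theta g}\le\theta\sigma^2 .
\end{equation}
For $b\in[0,1]$, the $\ell_2$ norms of $\sqrt p\,(g-b)$ and $\sqrt q\,(g-b)$ differ by at most $h$. Taking $b=\E_pg$ gives $\sigma^2\le2\Var_p(g)+2h^2$. Taking $b=\E_qg$ and using the Cauchy--Schwarz inequality gives
\[
|\E_pg-\E_qg|=\Bigl|\sum(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)(g-b)\Bigr|\le h(2\sigma+h)\le\frac{\theta\sigma^2}4+\frac{5h^2}\theta .
\]
Together with~\eqref{eq:ent}, this shows $0\le\E_pg-\mathcal Lg(x)\le\frac54\theta\sigma^2+10h^2/\theta$. Substituting the bound on $\sigma^2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:halpern}
In Step~2 of Algorithm~2, $\norm{G(g^{(m)})-g^{(m)}}\le4/m$.
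\end{lemma}
\begin{proof}
The map $G$ is nonexpansive and takes values in $[0,1]^\X$. Continue the iteration by one step, and let $\delta_j=\norm{g^{(j+1)}-g^{(j)}}$. Then $\delta_0\le1/3$ and
\[
\delta_j\le\frac j{j+2}\,\delta_{j-1}+\frac2{(j+2)(j+3)} .
\]
By induction, $\delta_j\le2/(j+3)$. Since $\norm{G(g^{(m)})-g^{(m+1)}}\le2/(m+3)$, the claim follows.
\end{proof}

\subsection{One phase}

\begin{lemma}\label{lem:phase}
If $0\le W^\circ-W\le D$ at the start of a phase, then $0\le W^\circ-W\le3D/4$ at its end.
\end{lemma}
\begin{proof}
Within this proof, let $W_0,\dots,W_K$ be the successive tables of the phase. Write $W_{k+1}=W_k+cg_k$ with $g_k\in[0,1]^\X$, and put $u_k=W^\circ-W_k$.

\textbf{Step 1: the tables stay below $W^\circ$.} Suppose $u_k\ge0$ and $cg\le u_k$ for some $g\in[0,1]^\X$. Lemma~\ref{lem:L} gives $\mathcal Lg\le P_ag$ for every $a$. Hence
\[
M\B W_k+\gamma c\,\mathcal Lg\le M\B(W_k+cg)\le W^\circ .
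\]
As $V+MA=M\B W_k$, this implies $c\,G(g)\le u_k$. Induction along the inner loop gives $u_{k+1}\ge0$.

\textbf{Step 2: residuals.} Let $\pi$ be the target policy, or an optimal policy in control. Let $\mathsf P$ be its state transition matrix and $r_\pi$ its mean reward. The squared Hellinger distance is convex, so Lemma~\ref{lem:L} applies to the rows of $\mathsf P$. Define
\[
R_k=u_k-\gamma\mathsf Pu_k=r_\pi+\gamma\mathsf PW_k-W_k\le M\B W_k-W_k .
\]
Then $R_{k+1}=R_k+c(\gamma\mathsf Pg_k-g_k)$. Call round $k$ \emph{saturated at $x$} if $g_k(x)=1$. In that case $R_{k+1}(x)\le R_k(x)$.

Otherwise the projection in $G$ does not lower the entry at $x$. Lemma~\ref{lem:halpern} and the nonexpansiveness of $\mathcal L$ then give $g_k(x)\ge R_k(x)/c+\gamma\mathcal Lg_k(x)-4/m$. Put $\nu=K/(4H)$. The choices of $K$ and $m$ ensure $11h^2/\theta+4/m\le\nu$. So Lemma~\ref{lem:L} yields
\begin{equation}\label{eq:res}
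R_{k+1}(x)/c\le3\gamma\theta\,v_k(x)+\nu,\qquad\text{where }v_k(x)=\Var_{\mathsf P(\cdot|x)}(g_k).
\end{equation}

\textbf{Step 3: a potential.} For $0\le k\le K$ define
\[
z_k=u_k/c-K+k/2,\qquad F_k=e^{z_k},\qquad\Phi=\sum_{k=0}^KF_k .
\]
We have $z_0\le0$ and $z_{k+1}-z_k=1/2-g_k$. Thus $F_{k+1}\le e^{1/2}F_k$ everywhere, and $F_{k+1}=e^{-1/2}F_k$ where round $k$ is saturated.

Fix a state $x$ that maximizes $\Phi$. From now on, functions written without an argument are evaluated at $x$. Let $y\sim\mathsf P(\cdot|x)$, and put
\[
w_k=z_k(y)-z_k(x),\qquad J_k=\E\min\{w_k^2,1\}.
\]
Since $g_k(y)-g_k(x)=w_k-w_{k+1}$ lies in $[-1,1]$,
\begin{equation}\label{eq:var}
v_k\le\E\min\{(w_k-w_{k+1})^2,1\}\le2J_k+2J_{k+1}.
\end{equation}
For all real $w$ we have $e^w-1\ge w+\min\{w^2,1\}/3$. Also $u_k/c\ge K/2+z_k$, so
\[
\gamma\,\E w_k=\frac{(1-\gamma)u_k-R_k}{c}\ge2\nu+\frac{z_k}H-\frac{R_k}c .
\]
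Using $\mathsf PF_k-F_k=F_k\,\E[e^{w_k}-1]$ and $ze^z\ge-1/2$, we obtain
\begin{equation}\label{eq:gen}
\gamma(\mathsf PF_k-F_k)\ge F_k\Bigl(2\nu-\frac{R_k}c+\frac{\gamma J_k}3\Bigr)-\frac1{2H}.
\end{equation}

\textbf{Step 4: summing over the phase.} Call an index $k$ \emph{initial} if rounds $0,\dots,k-1$ are all saturated at $x$. In particular $0$ is initial. For initial $k$ we have $F_k\le e^{-k/2}$, so these $F_k$ sum to at most $3$. For them we use
\[
\gamma(\mathsf PF_k-F_k)\ge-F_k\ge F_k(\nu+\gamma J_k/3)-(\nu+2)F_k .
\]
For any other $k$, let $j(k)\in\{1,\dots,k\}$ be the largest $j$ such that round $j-1$ is not saturated at $x$. Then $R_k\le R_{j(k)}$ and $F_k=e^{-(k-j(k))/2}F_{j(k)}$. By~\eqref{eq:res} and~\eqref{eq:gen},
\[
\gamma(\mathsf PF_k-F_k)\ge F_k(\nu+\gamma J_k/3)-3\gamma\theta F_kv_{j(k)-1}-\frac1{2H}.
\]
Group these indices by the value of $j(k)$ and apply~\eqref{eq:var}:
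\[
\sum_{k\text{ not initial}}F_kv_{j(k)-1}\le3\sum_{j=1}^KF_j(2J_{j-1}+2J_j)\le6(e^{1/2}+1)\sum_{k=0}^KF_kJ_k\le16\sum_{k=0}^KF_kJ_k .
\]
Since $48\theta=1/3$, the terms $\gamma F_kJ_k/3$ cover all the variance terms. As $x$ maximizes $\Phi$, summing over $k$ gives
\[
0\ge\gamma(\mathsf P\Phi-\Phi)\ge\nu\Phi-3(\nu+2)-\frac K{2H}.
\]
Hence $\max\Phi\le5+24H/K\le6H$, because $K\ge24$. In particular $z_K\le\log(6H)$ at every state, and
\[
u_K\le\frac D2+\frac DK\log(6H)\le\frac{3D}4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hell}}

At the start of Algorithm~2, $0\le W^\circ-W\le2D_0$. By Lemma~\ref{lem:phase}, after $O(\log(D_0/\varepsilon))$ phases we have $0\le W^\circ-W\le\varepsilon$. All entries of $Q^\circ-\B W$ and of $V^\circ-\mu\B W$ then lie in $[0,\varepsilon]$. Their difference $A^\circ-A$ is therefore at most $\varepsilon$ in absolute value. Each phase uses $K$ advantage sweeps and $K(m+1)\le32H+2K=O(H)$ value sweeps.

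For the converse, note that the squared Hellinger distance is at most the $\ell_1$ distance. So the MDPs of Theorem~\ref{thm:lower} with $\eta=h^2$ belong to the class, with $W_0=0$. Consider a method with $k$ advantage sweeps, and add one at the start if its schedule does not begin with one. By the calculation in Corollary~\ref{cor:rates}(a), each advantage sweep, together with the value sweeps that follow it, multiplies $\Dl$ by at least $\rho_\infty$. Letting $\zeta\to0$ in Theorem~\ref{thm:lower} gives $\varepsilon\ge\rho_\infty^{k+1}D_0$. Finally,
\[
\log\frac1{\rho_\infty}=\log\Bigl(1+\frac1{\gamma h^2H}\Bigr)\le\frac1{\gamma h^2H},
\]
so $k+1\ge\gamma h^2H\log(D_0/\varepsilon)$. \qed

\end{document}
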